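# A Short Proof of the Contraction Bound for Attitude Control Systems via Mixed Partial Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the trajectory bound of Xu, Jafarpour, Zhao, Shi and Chen for smooth attitude dynamics on $\mathrm{SO}(3)\times\mathbb{R}^3$ with a left-invariant product metric. Their theorem assumes that a $6\times6$ matrix inequality with rate $c$ holds on the reachable tube of a strongly convex initial set. It concludes that distances between trajectories from this set grow at most by the factor $e^{ct}$. We obtain it by equating two mixed partial derivatives of the rotation matrix and integrating along a curve. The proof uses no connection, no basis expansion and no general contraction theorem.

## 1 Introduction

Spacecraft and aerial robots often have to respect pointing constraints while their initial state is only approximately known. Simulation-based reachability verifies such constraints by computing a few trajectories and surrounding each with a ball that contains its neighbors. The method is sound only if the growth of the distance between trajectories has been bounded. For rotational motion, this bound is needed on the curved space $\mathrm{SO}(3)\times\mathbb{R}^3$.

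Xu et al. [1, Theorem 4] provide such a bound in terms of a matrix inequality, and their reachability algorithm rests on it. Their proof adapts the contraction theorem of Simpson-Porco and Bullo [2], whose hypothesis involves a covariant derivative. To evaluate that derivative, they split the Levi-Civita connection over the two factors and compute its 27 coefficients on $\mathrm{SO}(3)$ from the Koszul formula.

General frameworks for contraction on Lie groups are also available. Harapanahalli and Coogan [3] express the Levi-Civita connection of a reductive homogeneous space in invariant frames, and then appeal to [2]. Wu, Yi and Manchester [4], followed by Lo, Qian and Liu [5], embed the group in a Euclidean space and project the ambient linearization onto a frame. Among these approaches, [4] is the closest to ours.

In this paper, we prove the theorem of [1], under its original hypotheses, directly from the equations of motion. We use two classical ideas. The first is to move a curve with the flow and estimate its length, as is standard in contraction analysis [2,4,6–8]. The second is the Maurer–Cartan identity for a two-parameter family of rotations. This identity underlies Euler–Poincaré reduction [9] and the variation-based linearization of attitude dynamics [10,11]. It also appears in [1, Section 5], where it is used to derive the geodesic equation. Neither these ideas nor the theorem are ours. Our contribution is the resulting proof, in which the matrix of [1] appears immediately as the growth rate of the squared speed of the moving curve.

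Section 2 fixes the setting, and Section 3 contains the proof and a converse for open initial sets. Section 4 compares the proof with the earlier arguments, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

We keep the notation of [1] where possible. The $3\times3$ identity matrix is $I$. Positive definite matrices are symmetric, and $S\preceq0$ means that $S$ is negative semidefinite. Smooth means $C^\infty$.

### 2.1 Differential geometry

On a connected Riemannian manifold $(M,\mathbb{G})$, a curve $\gamma:[0,1]\to M$ has length $\int_0^1\|\gamma'(s)\|_{\mathbb{G}}\,\mathrm{d}s$. The distance $d(x_1,x_2)$ is the infimum of the lengths of piecewise smooth curves from $x_1$ to $x_2$.

A set $\mathcal{I}\subset M$ is *strongly convex* if any two of its points are joined by a unique minimizing geodesic of $M$, and this geodesic lies in $\mathcal{I}$. We only use that any $x_1,x_2\in\mathcal{I}$ are joined within $\mathcal{I}$ by a smooth curve of length $d(x_1,x_2)$.

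### 2.2 Properties of $\mathrm{SO}(3)$

For $\boldsymbol{a}\in\mathbb{R}^3$, let $\hat{\boldsymbol{a}}$ be the skew-symmetric matrix with $\hat{\boldsymbol{a}}\boldsymbol{b}=\boldsymbol{a}\times\boldsymbol{b}$. Each tangent vector to $\mathrm{SO}(3)$ at $R$ equals $R\hat{\boldsymbol{\alpha}}$ for a unique $\boldsymbol{\alpha}\in\mathbb{R}^3$. The Jacobi identity for the cross product reads

$$
\hat{\boldsymbol{a}}\hat{\boldsymbol{b}}-\hat{\boldsymbol{b}}\hat{\boldsymbol{a}}=\widehat{\boldsymbol{a}\times\boldsymbol{b}}. \tag{1}
$$

### 2.3 Problem formulation

On $M=\mathrm{SO}(3)\times\mathbb{R}^3$, let $X$ be the vector field of the closed-loop attitude dynamics

$$
\dot R=R\hat{\boldsymbol{\omega}},\qquad \dot{\boldsymbol{\omega}}=X_{\boldsymbol{\omega}}(R,\boldsymbol{\omega}), \tag{2}
$$

where $X_{\boldsymbol{\omega}}:M\to\mathbb{R}^3$ is any smooth map. A rigid body with inertia $J$ and feedback torque $\boldsymbol{\tau}(R,\boldsymbol{\omega})$ has $X_{\boldsymbol{\omega}}=J^{-1}(-\hat{\boldsymbol{\omega}}J\boldsymbol{\omega}+\boldsymbol{\tau})$.

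We define the $3\times3$ matrices $A(R,\boldsymbol{\omega})$ and $B(R,\boldsymbol{\omega})$ by writing the differential of $X_{\boldsymbol{\omega}}$ at $(R,\boldsymbol{\omega})$ as

$$
\mathrm{d}X_{\boldsymbol{\omega}}(R\hat{\boldsymbol{\alpha}},\boldsymbol{\beta})=A\boldsymbol{\alpha}+B\boldsymbol{\beta}. \tag{3}
$$

Thus $A\boldsymbol{\alpha}$ is the derivative in the direction $R\hat{\boldsymbol{\alpha}}$, and $B$ is the Jacobian with respect to $\boldsymbol{\omega}$, as in [1].

Let $\psi(x,t)$ be the flow of $X$. Like the flow of any smooth vector field, it is a smooth map on an open subset of $M\times\mathbb{R}$ [12, Theorem 9.12]. For $T>0$, the reachable tube of $\mathcal{I}\subset M$ is

$$
\mathcal{R}_X(\mathcal{I},[0,T])=\{\psi(x,t)\mid x\in\mathcal{I},\ t\in[0,T]\}.
$$

As in [1], this notation presupposes that solutions from $\mathcal{I}$ exist on $[0,T]$. Remark 4 shows that this is no restriction. Our goal is to bound $d(\psi(x_1,t),\psi(x_2,t))$ for $x_1,x_2\in\mathcal{I}$.

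## 3 Contraction on $\mathrm{SO}(3)\times\mathbb{R}^3$

In this section, we recall the metrics of [1], prove the distance bound, and read off a converse from the same computation.

### 3.1 Metrics

**Definition 1 (Product metrics [1]).** For positive definite $Q,P\in\mathbb{R}^{3\times3}$, the metric $\mathbb{G}=\mathbb{G}_Q\times\mathbb{G}_P$ gives the tangent vector $(R\hat{\boldsymbol{\alpha}},\boldsymbol{\beta})$ at $(R,\boldsymbol{\omega})$ the squared length

$$
\|(R\hat{\boldsymbol{\alpha}},\boldsymbol{\beta})\|_{\mathbb{G}}^2=\boldsymbol{\alpha}^\top Q\boldsymbol{\alpha}+\boldsymbol{\beta}^\top P\boldsymbol{\beta}.
$$

From now on, distance and convexity refer to this metric.

### 3.2 Bound on the distance between trajectories

**Theorem 2 (Xu et al. [1, Theorem 4]).** *Consider the system (2). Let $Q,P$ be positive definite, let $c\in\mathbb{R}$, and let $\mathcal{I}$ be a strongly convex set with $\mathcal{R}_X(\mathcal{I},[0,T])\subset\mathcal{U}\subset M$. Suppose that, for all $(R,\boldsymbol{\omega})\in\mathcal{U}$,*

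$$
S(R,\boldsymbol{\omega}):=
\begin{bmatrix}
\hat{\boldsymbol{\omega}}Q-Q\hat{\boldsymbol{\omega}}-2cQ & Q+A^\top P\\
Q+PA & B^\top P+PB-2cP
\end{bmatrix}\preceq0. \tag{4}
$$

*Then, for all $x_1,x_2\in\mathcal{I}$ and $t\in[0,T]$,*

$$
d(\psi(x_1,t),\psi(x_2,t))\le e^{ct}\,d(x_1,x_2). \tag{5}
$$

**PROOF.** Let $\gamma:[0,1]\to\mathcal{I}$ be a smooth curve of length $d(x_1,x_2)$ from $x_1$ to $x_2$. Consider the smooth family of solutions $(R(s,t),\boldsymbol{\omega}(s,t))=\psi(\gamma(s),t)$. Define its velocity $(\boldsymbol{\alpha},\boldsymbol{\beta})$ and squared speed $E$ in the $s$-direction by

$$
\partial_sR=R\hat{\boldsymbol{\alpha}},\qquad
\partial_s\boldsymbol{\omega}=\boldsymbol{\beta},\qquad
E=\boldsymbol{\alpha}^\top Q\boldsymbol{\alpha}+\boldsymbol{\beta}^\top P\boldsymbol{\beta}.
$$

Since $\partial_tR=R\hat{\boldsymbol{\omega}}$, the product rule turns $\partial_t\partial_sR=\partial_s\partial_tR$ into

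$$
R\big(\hat{\boldsymbol{\omega}}\hat{\boldsymbol{\alpha}}+\partial_t\hat{\boldsymbol{\alpha}}\big)
=R\big(\hat{\boldsymbol{\alpha}}\hat{\boldsymbol{\omega}}+\hat{\boldsymbol{\beta}}\big). \tag{6}
$$

It follows that

$$
\partial_t\boldsymbol{\alpha}=\boldsymbol{\beta}-\hat{\boldsymbol{\omega}}\boldsymbol{\alpha},\qquad
\partial_t\boldsymbol{\beta}=A\boldsymbol{\alpha}+B\boldsymbol{\beta}. \tag{7}
$$

The first equality comes from cancelling $R$ in (6) and using (1). The second is $\partial_t\partial_s\boldsymbol{\omega}=\partial_s\partial_t\boldsymbol{\omega}$ combined with (2) and (3). With $z=[\boldsymbol{\alpha};\boldsymbol{\beta}]\in\mathbb{R}^6$, we get

$$
\begin{aligned}
\partial_tE-2cE
&=2\boldsymbol{\alpha}^\top Q(\boldsymbol{\beta}-\hat{\boldsymbol{\omega}}\boldsymbol{\alpha})
+2\boldsymbol{\beta}^\top P(A\boldsymbol{\alpha}+B\boldsymbol{\beta})-2cE\\
&=z^\top S(R,\boldsymbol{\omega})\,z,
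\end{aligned} \tag{8}
$$

where the last equality uses $(Q\hat{\boldsymbol{\omega}})^\top=-\hat{\boldsymbol{\omega}}Q$.

For $t\in[0,T]$ the family lies in $\mathcal{U}$, so (4) and (8) show that $e^{-2ct}E(s,t)$ is nonincreasing in $t$. Since the curve $s\mapsto\psi(\gamma(s),t)$ joins $\psi(x_1,t)$ to $\psi(x_2,t)$,

$$
d(\psi(x_1,t),\psi(x_2,t))
\le\int_0^1\!\sqrt{E(s,t)}\,\mathrm{d}s
\le e^{ct}\!\int_0^1\!\sqrt{E(s,0)}\,\mathrm{d}s
=e^{ct}d(x_1,x_2). \tag{9}
$$

This proves (5). $\square$

The derivation of (8) used neither (4) nor the choice of $\gamma$. Hence (8) holds for every smooth one-parameter family of solutions of (2).

**Remark 3 (Relation to the original statement).** The statement in [1] also asks that $\mathcal{U}$ be connected, which we do not need. It refers to $X$ simply as a vector field on $M$. The attitude kinematics $\dot R=R\hat{\boldsymbol{\omega}}$ is fixed in [1, Section 2.5] and used in the proof there.

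This convention cannot be dropped, because (4) does not involve the first component of $X$. For example, take $\dot R=2R\hat{\boldsymbol{\omega}}$ and $\dot{\boldsymbol{\omega}}=\boldsymbol{0}$. Then (4) holds everywhere with $Q=P=I$ and $c=1/2$. Yet for a unit vector $\boldsymbol{u}$ and small $\varepsilon>0$, the solutions from $(I,\boldsymbol{0})$ and $(I,\varepsilon\boldsymbol{u})$ are at distance $\sqrt5\,\varepsilon>e^{1/2}\varepsilon$ at time $1$.

**Remark 4 (Existence of solutions).** A solution of (2) along which (4) holds cannot escape in finite time. To see this, apply (8) to the family $\psi(x,t+s)$, for which $\boldsymbol{\alpha}=\boldsymbol{\omega}$. We obtain $\boldsymbol{\omega}^\top Q\boldsymbol{\omega}\le E(0,t)\le e^{2ct}E(0,0)$ for all $t\ge0$ at which the solution exists. Since $\mathrm{SO}(3)$ is compact, the solution stays in a compact set over bounded time intervals and can be continued. Theorem 2 therefore remains valid if we only assume that solutions from $\mathcal{I}$ lie in $\mathcal{U}$ at those times in $[0,T]$ at which they exist.

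### 3.3 Necessity of the matrix inequality

Xu et al. describe their condition as necessary as well as sufficient, although their theorem states only sufficiency. Identity (8) gives necessity in the following form.

**Proposition 5 (Converse on open sets).** *Let $\mathcal{I}$ be open, and let the solutions of (2) from $\mathcal{I}$ exist on $[0,T]$ with $T>0$. If (5) holds for all $x_1,x_2\in\mathcal{I}$ and $t\in[0,T]$, then $S\preceq0$ on $\mathcal{I}$.*

**PROOF.** Fix $(R,\boldsymbol{\omega})\in\mathcal{I}$ and $z=[\boldsymbol{\alpha};\boldsymbol{\beta}]\in\mathbb{R}^6$. The curve $\gamma(s)=(Re^{s\hat{\boldsymbol{\alpha}}},\boldsymbol{\omega}+s\boldsymbol{\beta})$ lies in $\mathcal{I}$ for small $|s|$. Define $E$ from the family $\psi(\gamma(s),t)$ as before.

Every smooth curve $\sigma$ in a Riemannian manifold satisfies $d(\sigma(s),\sigma(0))/|s|\to\|\sigma'(0)\|_{\mathbb{G}}$ as $s\to0$. Applying (5) to $\gamma(s)$ and $\gamma(0)$, dividing by $|s|$ and letting $s\to0$ thus gives $e^{-2ct}E(0,t)\le E(0,0)$ on $[0,T]$. The derivative of the left side at $t=0$ is therefore nonpositive. By (8), this derivative is $z^\top S(R,\boldsymbol{\omega})z$. $\square$

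## 4 Comparison with Earlier Arguments

Beyond the definitions and elementary calculus, the proof of Theorem 2 needs only the smoothness of the flow and the cross product identity (1). The table shows what becomes of each part of the original proof.

| Step in [1] | Counterpart here |
|---|---|
| General contraction theorem (Proposition 3, argued by reference to [2]) | The line (9) |
| Splitting of the Levi-Civita connection on the product | Not needed |
| Expansion of covariant derivatives in a basis on each factor | Not needed |
| Koszul formula, 27 coefficients, and their assembly into a matrix (Appendix A) | Equations (6) and (7) |
| Collection and symmetrization of the quadratic form | Equation (8) |

The connection can be avoided because it contains more information than the bound requires. Let $\nabla$ be the Levi-Civita connection and let $v=\partial_s\psi(\gamma(s),t)$. Since $\nabla$ is torsion-free and compatible with the metric, $\partial_tE=2\langle\nabla_vX,v\rangle_{\mathbb{G}}$. Hence (8) says that

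$$
z^\top Sz=2\langle\nabla_vX,v\rangle_{\mathbb{G}}-2c\langle v,v\rangle_{\mathbb{G}}.
$$

This recovers the equivalence, shown in [1], between (4) and the covariant contraction condition. Only the symmetric part of $\nabla X$ appears, whereas [1] computes all of $\nabla X$. In particular, the term $\tfrac12\operatorname{tr}(Q)\hat{\boldsymbol{\omega}}$ obtained in the appendix of [1] cancels in the final symmetrization.

A proof through [3] would also need the connection coefficients. It would further need an extension of the distance estimate quoted there from [2], which is stated for negative rates on forward invariant sets.

The embedded approach of [4,5] avoids the connection, and the estimate in [4] also follows a moving curve. However, it expresses the linearized dynamics through an ambient Jacobian, a frame matrix, its pseudoinverse, and the derivative of that pseudoinverse along the flow. For (2), the first two have sizes $12\times12$ and $12\times6$, and these objects must still be evaluated and reduced to reach (4). Equation (6) bypasses this reduction.

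## 5 Conclusion

In this paper, we derived the trajectory bound of Xu et al., under its original hypotheses, from the equality of mixed partial derivatives. The single identity (8) explains the form of their matrix inequality and proves its sufficiency on the reachable tube of a strongly convex set. It also proves that the inequality is necessary on open initial sets. Since the inequality and the rate are unchanged, the proof can replace the original one wherever the bound is used.
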